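# Switching between two independent Bernoulli machines with geometric termination

Claude

*Autonomous unpublished manuscript*

Two machines with independent, unknown success probabilities are used in sequence until the first failure. Berry and Viscusi showed that no switch is needed under geometric discounting or a terminal reward. We determine exactly which strategies can be uniquely optimal when the discount sequence is any nonnegative sequence with finite expected payoffs. For a finite horizon $n$, they are the strategies whose $j$th run on one machine lasts at least $j$ stages, so about $\sqrt{2n}$ switches can be needed. In a fixed infinite-horizon problem, the sharp bound for the first $k$ stages is asymptotic to $\log_2 k$. For nonincreasing discount sequences, the first bound falls to order $\log n$ and the second to $\tfrac12\log k/\log\log k$. Both rates are attained.

*Keywords:* Two-armed bandit; stay-on-a-winner; geometric termination; discount sequence; run length

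## 1. Introduction

A stay-on-a-winner rule says that a machine which has just succeeded should be used again. For the classical finite-horizon Bernoulli bandit with two independent machines, the rule is due to Berry [2]. Berry and Fristedt [3] showed how strongly the form of optimal strategies depends on the discount sequence.

Berry and Viscusi [4] studied the version in which the first failure ends the problem, as when a patient is treated for as long as he survives. Every decision after the first then follows a success, so staying on a winner means never switching. They found this to be optimal for a terminal reward and, when the machines are independent, for geometric discounting. Their Example 4.2 shows that one switch can be needed under other discounting. We ask what is the strongest statement about switching that holds for two independent machines under *every* discount sequence.

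Later work on this model has treated dependent machines without discounting. Ben-Porat et al. [1] show that one switch suffices for two machines and a two-point prior. Keinan and Ben-Porat [8] show that switching eventually stops when the prior has finite support and its success probabilities are distinct. In related models, Cowan, Katehakis and Ross [6] give index rules for bandits that halt, and Heidari, Kearns and Roth [7] observe that one arm suffices when arms improve with use and rewards are added over a known horizon. For independent machines in the present model, we know of no published example needing a second switch, and of no nontrivial bound valid for all discount sequences.

Section 2 states the problem and reduces it to comparisons of moments. Section 3 allows any nonnegative discount sequence and contains the main result: an explicit class of strategies that contains an optimal strategy for every problem, and from which no member can be removed. Section 4 treats nonincreasing sequences. The resulting numbers of switches, for two independent machines, are as follows.

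| Discount sequence | Worst problem with horizon $n$ | One infinite-horizon problem, first $k$ stages |
|---|---|---|
| nonnegative | $\lfloor(\sqrt{8n+1}-3)/2\rfloor$ | $(1+o(1))\log_2k$ |
| nonincreasing | of order $\log n$ | $(\tfrac12+o(1))\log k/\log\log k$ |

Each entry is an upper bound for some optimal strategy in every problem, and is attained by the only optimal strategy in some problem.

Our first lemma develops the convexity argument of [4, Theorem 3.1]. Moment sequences that change order infinitely often were constructed by Bürgin, Epperlein and Wirth [5]. Here the moments must be compared after conditioning on the successes already observed, and at prescribed stages. It is the conditioning that forces runs to lengthen.

## 2. Statement of the problem and two lemmas

Let $p_1$ and $p_2$ be **independent**, with distributions $F_1$ and $F_2$ on $[0,1]$. Given these parameters, all trials are independent and Machine $i$ succeeds with probability $p_i$. There are $n\le\infty$ stages. The amount $\alpha_k\ge0$ is received if the first $k$ trials all succeed, and $A=(\alpha_1,\alpha_2,\dots)$ is the discount sequence. A *problem* consists of $F_1,F_2,n$ and $A$.

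Since only successes can precede a decision, a strategy is a sequence $\tau\in\{1,2\}^n$; randomization merely averages payoffs. If $\tau$ uses Machine 1 at $i$ of the first $k$ stages, put $S_k(\tau)=\mathrm E\,p_1^ip_2^{k-i}$, with $0^0=1$. The expected payoff is
$$V(\tau)=\sum_k\alpha_kS_k(\tau).$$
We assume throughout that both single-machine strategies have finite payoff. The inequality of the means gives
$$p_1^ip_2^{k-i}\le \frac ik\,p_1^k+\frac{k-i}k\,p_2^k. \tag{2.1}$$
By dominated convergence, $V$ is finite and continuous in the product topology. So the optimal strategies form a nonempty compact set, which has a lexicographically first member. If some $F_i$ is concentrated at 0, it is optimal to use the other machine throughout. We set this trivial case aside, so that all moments are positive.

A *run* of $\tau$ is a maximal interval of stages on one machine. Let $\ell_1,\ell_2,\dots$ be the run lengths; a last run may be infinite. Let $\nu(k)$ be the number of switches within the first $k$ stages. When run $j$ begins, its machine has been used
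$$N_j=\ell_{j-2}+\ell_{j-4}+\cdots$$
times, with $N_1=N_2=0$. If that machine has prior $F$, its current distribution is $dG_j(p)\propto p^{N_j}\,dF(p)$. The machine that is idle during run $j$ has distribution $G_{j+1}$, and we use this notation even if run $j$ is the last. For integers $u\ge0$, put
$$m_j(u)=\int p^u\,dG_j(p),\qquad L_j(u)=\log m_j(u).$$
Then $L_j(0)=0$, and $L_j$ is nonincreasing and, by the Cauchy–Schwarz inequality, convex. If run $j$ is not the last, then
$$L_{j+2}(u)=L_j(\ell_j+u)-L_j(\ell_j). \tag{2.2}$$

Call a positive integer $t\le\ell_j$ a *lead* for run $j$ if $m_j(t)>m_{j+1}(t)$. Call it a *cumulative lead* if
$$\sum_{u=1}^t\bigl(m_j(u)-m_{j+1}(u)\bigr)>0.$$
The least cumulative lead of a run is a lead. These notions do not involve $A$, and the first lemma uses them to remove $A$ from the question.

**Lemma 2.1.** (a) *Every problem has an optimal strategy that either never switches or has a lead in each run. If $A$ is nonincreasing, the same holds with cumulative leads.*

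(b) *Fix $F_1$ and $F_2$. A strategy with a lead in each run is uniquely optimal for some positive summable $A$. If it has a cumulative lead in each run, and each $F_i$ has at least two positive support points, then $A$ can also be taken nonincreasing.*

**Proof.** (a) Let $\tau$ be the lexicographically first optimal strategy. Suppose run $j$ is not the last and occupies stages $k+1,\dots,k+\ell$. Define $\tau'$ and $\tau''$ by changing $\tau$ only at stages $k+1,\dots,k+\ell+1$. At all of these stages $\tau'$ uses the machine of run $j$, and $\tau''$ uses the other machine.

Let $\theta=\ell/(\ell+1)$. Applying (2.1) to these $\ell+1$ factors gives $S_v(\tau)\le\theta S_v(\tau')+(1-\theta)S_v(\tau'')$ for $v>k+\ell$. Hence
$$V(\tau)-\theta V(\tau')-(1-\theta)V(\tau'')\le(1-\theta)S_k(\tau)\sum_{u=1}^{\ell}\alpha_{k+u}\bigl(m_j(u)-m_{j+1}(u)\bigr).$$
One of $\tau',\tau''$ precedes $\tau$ and so is not optimal. The left side is therefore positive, and run $j$ has a lead. If $A$ is nonincreasing, summation by parts gives a cumulative lead.

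Suppose there is a last run, other than the first, with no lead (or no cumulative lead, in the nonincreasing case). Using the other machine throughout that run does not lower the payoff, again by summation by parts in the second case. This change prolongs the preceding run and preserves its lead.

(b) Call the strategy $\tau$, and let $t_j$ be a lead for run $j$. Cut run $j$ into one block of $t_j$ stages, followed by blocks of one stage each. List all blocks in order as $I_1,I_2,\dots$, and let $k_i$ be the last stage of $I_i$.

If $\tau'$ first differs from $\tau$ within $I_i$, then $S_{k_i}(\tau')<S_{k_i}(\tau)$. For the first block of run $j$, this follows from (2.1) and $m_j(t_j)>m_{j+1}(t_j)$. For the block consisting of the $u$th stage of the run, $u>t_j$, it follows from
$$L_j(u)-L_j(u-1)\ge L_j(t_j)/t_j>L_{j+1}(t_j)/t_j\ge L_{j+1}(1).$$
Only finitely many differences $S_{k_i}(\tau)-S_{k_i}(\tau')$ arise for each $i$, so they have a lower bound $g_i\in(0,1]$.

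Put $\beta_1=1$ and $\beta_{i+1}=g_i\beta_i/4$. Give stage $k_i$ the weight $\beta_i$, and give the other stages of $I_i$ positive weights with total at most $\beta_{i+1}$. A strategy that first departs from $\tau$ in $I_i$ loses at least $g_i\beta_i$ at stage $k_i$. Elsewhere it gains at most $2\sum_{r>i}\beta_r<g_i\beta_i$. So $\tau$ is uniquely optimal.

For the second assertion, let $t_j$ be the least cumulative lead. We claim that a first departure within $I_i$ strictly lowers $\sum_{k\in I_i}S_k$. For one-stage blocks this has been shown. For the first block of a run, it suffices to show that no maximizer of this sum switches within the block. This is a case of [4, Theorem 4.2], which is stated there without proof, so we give the argument.

Consider the stage just before the last switch of a maximizer. Its machine has current mean $\rho\in(0,1)$, and the remaining $k\ge1$ stages use a machine with current moments $b(u)$. Comparison with staying, together with the strict Jensen inequality, gives
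$$\rho\Bigl(1+\sum_{u=1}^kb(u)\Bigr)>\sum_{u=1}^{k+1}\rho^u.$$
Thus $\sum_{u=1}^kb(u)>\sum_{u=1}^k\rho^u$. Since $b(u)^{1/u}$ is nondecreasing, also $b(k+1)>\rho^{k+1}$. Switching one stage sooner then has conditional gain
$$(1-\rho)\sum_{u=1}^kb(u)+b(k+1)-\rho>0,$$
a contradiction. This proves the claim.

Now let $g_i\in(0,1]$ be a lower bound for the resulting losses in $\sum_{k\in I_i}S_k$. Give every stage of $I_i$ the weight $\beta_i$, where $\beta_1=1$ and $|I_{i+1}|\beta_{i+1}=g_i\beta_i/4$. These weights are nonincreasing, and their total after $I_i$ is less than $g_i\beta_i$. Again $\tau$ is uniquely optimal. ∎

Given leads $t_j$, define
$$x_j=L_j(t_j)-L_j(t_j-1),\qquad y_j=t_jx_j-L_j(t_j),\qquad \eta_j=x_j-x_{j-1}\quad(j\ge2).$$
Thus $e^{x_j}\le1$ is the success probability reached at the lead, and $y_j$ is the cost, in log probability of survival, of reaching it. By convexity, $L_j(u)-ux_j$ is nonincreasing for $0\le u\le t_j$, and its minimum over all $u\ge0$ is $-y_j\le0$.

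**Lemma 2.2.** *If runs $j$ and $j+1$ have leads $t_j$ and $t_{j+1}$, then $t_j<t_{j+1}$, and*
$$L_{j+2}(u)\ge ux_j\qquad(u\ge0), \tag{2.3}$$
$$L_{j+1}(u)<u(x_j-y_j/t_j)\qquad(1\le u\le t_j), \tag{2.4}$$
$$y_j+\eta_{j+1}t_j<y_{j+1}<\eta_{j+1}t_{j+1}. \tag{2.5}$$
*If every run has a lead, then the $\eta_j$ are positive and summable, and $0\le y_1<y_2<\cdots$.*

**Proof.** Inequality (2.3) follows from (2.2), convexity and $t_j\le\ell_j$. For $1\le u\le t_j$,
$$L_{j+1}(u)\le (u/t_j)L_{j+1}(t_j)<(u/t_j)L_j(t_j),$$
which is (2.4). Together these give $L_{j+1}(u)<L_{j+2}(u)$ for $1\le u\le t_j$, so $t_{j+1}>t_j$. The two halves of (2.5) follow from
$$y_{j+1}\ge t_jx_{j+1}-L_{j+1}(t_j)>t_jx_{j+1}-L_j(t_j)=y_j+\eta_{j+1}t_j$$
and
$$t_{j+1}x_{j+1}-y_{j+1}=L_{j+1}(t_{j+1})>L_{j+2}(t_{j+1})\ge t_{j+1}x_j.$$
Finally, $y_{j+1}\ge0$ gives $\eta_{j+1}>0$, and $x_j\le0$ gives $\sum\eta_j\le-x_1$. ∎

## 3. Arbitrary discounting case

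Call a strategy *spaced* if there are integers $1\le t_1<t_2<\cdots$, one for each run, such that $t_j\le\ell_j$ and
$$\sum_JQ_J<\infty,\qquad\text{where}\quad Q_J=\prod_{j=1}^{J-1}\frac{t_j}{t_{j+1}-t_j}. \tag{3.1}$$
The next theorem says that this is precisely what remains of the stay-on-a-winner rule when the discount sequence is unrestricted.

**Theorem 3.1.** *Let $n\le\infty$. Every problem with two independent machines has a spaced optimal strategy. Conversely, every spaced strategy is uniquely optimal for some independent priors and some positive summable discount sequence.*

**Remark.** A strategy with finitely many runs is spaced if and only if $\ell_j\ge j$ for every $j$. The construction below uses the standard device of estimating a sum of exponentials by its largest term.

**Proof of Theorem 3.1.** A strategy that never switches is spaced. Otherwise take the strategy and the leads given by Lemma 2.1(a). The leads increase, and (2.5) gives $y_{j+1}>y_j+y_{j+1}t_j/t_{j+1}$, or
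$$\frac{y_{j+1}}{t_{j+1}}>\frac{y_j}{t_j}\cdot\frac{t_j}{t_{j+1}-t_j}.$$
Hence $\eta_J>y_J/t_J\ge(y_2/t_2)Q_J/Q_2$ for $J\ge2$. Since $y_2>0$ and $\sum\eta_J<\infty$, condition (3.1) holds.

For the converse, Lemma 2.1(b) shows that it suffices to find priors under which each run has a lead. We begin with two reductions.

*We may assume that there are infinitely many runs.* If there are $J$ runs, take $t_j=j$ for $j\le J$ and $t_j=3^{j-J}J$ for $j>J$. Consider instead the spaced strategy with run lengths $\ell_1,\dots,\ell_{J-1},t_J,t_{J+1},\dots$. It has the same $G_1,\dots,G_{J+1}$, so leads for its first $J$ runs are leads for the original strategy.

*We may assume that $t_{j+1}\le3t_j$.* Put $t_1'=t_1$ and $t'_{j+1}=\min(t_{j+1},3t_j')$. These are increasing integers with $t_j'\le t_j$. Write $r_j=t_{j+1}/t_j$, and define $r_j'$ and $Q_J'$ from the primed sequence. Either $r_j'=3$, or else $t'_{j+1}=t_{j+1}$ and $r_j\le r_j'<3$.

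The function $g(r)=r^{3/2}/(r-1)$ decreases on $(1,3]$ and increases on $[3,\infty)$. So $g(r_j')\le g(r_j)$ in both cases, and multiplication gives
$$Q_J'(t_J')^{3/2}\le Q_Jt_J^{3/2}.$$
Thus $Q_J'\le Q_J$ whenever $t_J'=t_J$. For every other $J$ we have $Q_J'=Q'_{J-1}/2$. Therefore $\sum Q_J'\le2\sum Q_J$, and the primed sequence may be used.

We now choose the support points. Put $t_0=0$, and define positive numbers $\delta_j$ by
$$t_1\delta_1=4,\qquad (t_j-t_{j-1})\delta_j=t_{j-1}\delta_{j-1}+4\quad(j\ge2). \tag{3.2}$$
Then $t_j\delta_j\ge4$. Let
$$P_j=\prod_{i=1}^{j-1}\frac{t_{i+1}}{t_{i+1}-t_i}=\frac{t_jQ_j}{t_1}\ge(3/2)^{j-1}.$$
By (3.2), $t_j\delta_j/P_j=4+4\sum_{i=1}^{j-1}1/P_i\le16$. So $\delta_j\le16Q_j/t_1$, and we may define
$$\xi_j=-\sum_{i>j}\delta_i\qquad(j\ge0).$$

Next we choose the masses. Put $K_0=0$ and $K_j=N_j+t_{j-1}$ for $j\ge1$. Since $\ell_i\ge t_i>t_{i-1}$,
$$K_{j-2}\le N_j=K_j-t_{j-1}\qquad(j\ge2). \tag{3.3}$$
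Define $T_j(k)=e^{\xi_jk}$ for $j=0,1$, and
$$T_j(k)=T_{j-2}(K_j)\,e^{\xi_j(k-K_j)}\qquad(j\ge2).$$
Then
$$T_j(k)/T_{j-2}(k)=\exp\{(\delta_{j-1}+\delta_j)(k-K_j)\}.$$
This ratio increases in $k$ and equals 1 at $K_j$. By (3.3) and $t_{j-1}\delta_{j-1}\ge4$, it is at most $e^{-4}$ for $k\le K_{j-2}$ and at least $e^4$ for $k\ge K_{j+2}$.

Let $M_j(k)$ be the sum of $T_i(k)$ over all $i\ge0$ with the parity of $j$. For $K_j\le k\le K_{j+2}$, its largest term is $T_j(k)$. Beyond the two neighbours of that term, each step outward multiplies the term by at most $e^{-4}$. Consequently
$$M_j(k)\le5T_j(k)\qquad(K_j\le k\le K_{j+2}). \tag{3.4}$$
In particular, $M_0(0)$ and $M_1(0)$ are finite.

Give the machine of run $j$ the prior with mass $T_i(0)/M_j(0)$ at $e^{\xi_i}$, for each $i\ge0$ with the parity of $j$. This prior depends only on that parity, and $m_j(u)=M_j(N_j+u)/M_j(N_j)$. For $j\ge2$, (3.2)–(3.4) give
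$$m_j(t_j)\ge\frac{T_j(N_j+t_j)}{5T_{j-2}(N_j)}
=\tfrac15\exp\{t_{j-1}\xi_{j-2}+(t_j-t_{j-1})\xi_j\}
=\tfrac15\exp\{t_j\xi_{j-1}+4\}.$$
The last bound also holds for $j=1$, because $m_1(t_1)\ge T_1(t_1)/5$. On the other hand $N_{j+1}+t_j=K_{j+1}$, so for all $j\ge1$,
$$m_{j+1}(t_j)\le\frac{5T_{j-1}(K_{j+1})}{T_{j-1}(N_{j+1})}=5\exp\{t_j\xi_{j-1}\}.$$
Since $e^4>25$, each $t_j$ is a lead. ∎

**Corollary 3.2.** *Consider two independent machines.*

(a) *For a finite horizon $n$, the largest number of switches that a problem can require is $\lfloor(\sqrt{8n+1}-3)/2\rfloor$.*

(b) *Every infinite-horizon problem has an optimal strategy with*
$$\sum_j4^j/\ell_j^2<\infty, \tag{3.5}$$
*and hence with $\nu(k)\le\log_2k$ for all large $k$.*

(c) *For $\beta\ge0$, a strategy with $\ell_j=\lceil2^jj^\beta\rceil$ for all $j\ge1$ is uniquely optimal in some problem if and only if $\beta>\tfrac12$. Such a strategy has $\nu(k)\sim\log_2k$.*

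**Proof.** A spaced strategy with $J$ runs fits into $n$ stages exactly when $J(J+1)/2\le n$. This gives (a).

Since $t_j(t_{j+1}-t_j)\le t_{j+1}^2/4$, we have $Q_J\ge4^{J-1}t_1^2/t_J^2$. So every spaced strategy satisfies (3.5). If it has infinitely many runs, then $\ell_j\ge2^j$ for large $j$, and (b) follows from $\ell_{\nu(k)}\le k$.

In (c), condition (3.5) fails for $\beta\le\frac12$. For $\beta>\frac12$ take $t_j=\ell_j$. Then $t_{j+1}/t_j-1=1+2\beta/j+O(j^{-2})$, so $Q_J=O(J^{-2\beta})$ and the strategy is spaced. ∎

**Example 3.1.** By Theorem 3.1, a return to an abandoned machine is never needed with fewer than six stages. For $n=6$, let $p_1$ be 1 with probability $0.001$ and $0.1$ otherwise. Let $p_2$ be 0 or $0.2$ with equal probabilities. For the strategy $(1,2,2,1,1,1)$,
$$m_1(1)=0.1009>0.1=m_2(1),$$
$$m_2(2)=0.02>0.0198\ldots=m_3(2),$$
$$m_3(3)=0.0109\ldots>0.008=m_4(3).$$
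By Lemma 2.1(b), this strategy is uniquely optimal for a suitable discount sequence.

**Example 3.2.** Suppose the machines have independent beta priors with parameters $(a_i,b_i)$. Then one switch suffices for every discount sequence.

To see this, take the strategy of Lemma 2.1(a) and a run $j\ge2$. By (2.3) and (2.4), applied with $j-1$, we have $m_j(1)<m_{j+1}(1)$. Since the run has a lead, there is a $u>1$ with
$$m_j(u)/m_j(u-1)>m_{j+1}(u)/m_{j+1}(u-1).$$
For a machine with current parameters $(a,b)$, the reciprocal of the conditional failure probability at its $u$th further use is $(a+b+u-1)/b$. This is linear in $u$ with slope $1/b$, and successes leave $b$ unchanged. So the machine of run $j$ has the strictly smaller $b_i$. This cannot hold for both $j=2$ and $j=3$.

## 4. Nonincreasing discounting case

The discount sequences constructed in Section 3 can place large rewards at isolated stages. We now assume $\alpha_1\ge\alpha_2\ge\cdots$. Infinitely many switches can still be needed, but the runs must then grow faster than any geometric sequence. We treat the infinite horizon first.

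**Theorem 4.1.** *Let $n=\infty$ and consider two independent machines. If $A$ is nonincreasing, there is an optimal strategy for which some integers $1\le t_1<t_2<\cdots$, one for each run, satisfy $t_j\le\ell_j$ and*
$$\sum_j\sqrt{t_j/t_{j+1}}<\infty. \tag{4.1}$$
*Conversely, suppose a strategy with infinitely many runs admits such integers, with the sum in (4.1) at most $\frac18$. Then it is uniquely optimal for some independent priors and some positive, summable, nonincreasing $A$.*

**Remark.** A convergent series has small tails. So (4.1) characterizes the infinite sequences of run lengths that can be required, up to the deletion of finitely many initial runs.

**Proof of Theorem 4.1.** Take the strategy of Lemma 2.1(a). There is nothing to prove if it never switches. Otherwise let $t_j$ be the least cumulative lead of run $j$. These integers increase by Lemma 2.2, so we may assume that there are infinitely many runs.

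Put $c=\frac12\min(y_2,1)>0$. Since $\eta_j\to0$, it suffices to consider $j\ge3$ with $\eta_j\le c/4$. Fix such a $j$ and write
$$s=t_{j-1},\quad t=t_j,\quad\eta=\eta_j,\quad y=y_{j-1},\quad z=\eta s,\quad\Delta=y_{j+1}-y_{j-1}.$$
By Lemma 2.2, $\Delta>z$ and $\eta t>y\ge2c$. Let
$$a(u)=m_j(u)e^{-x_ju},\qquad b(u)=m_{j+1}(u)e^{-x_ju}.$$
The partial sums of $m_j-m_{j+1}$ are nonpositive before $t$ and positive at $t$, and $e^{-x_ju}$ is nondecreasing in $u$. Summation by parts therefore gives
$$\sum_{u=1}^t(b(u)-a(u))^+<\sum_{u=1}^t(a(u)-b(u))^+. \tag{4.2}$$

Apply (2.3) and (2.4) with $j-1$. Also use the facts that $L_{j+1}(u)\ge ux_{j+1}-y_{j+1}$ and that $a$ is nonincreasing up to $t$. For $1\le u\le t$, these give
$$b(u)\ge\max\{e^{-\eta u},e^{-y-\Delta}\},\qquad a(u)\le\exp\{-(\eta+y/s)\min(u,s)\}. \tag{4.3}$$
Thus $a(u)\le b(u)$ for $u\le s$, while $a(u)-b(u)\le e^{-y-z}(1-e^{-\Delta})$ for $s<u\le t$. The right side of (4.2) is at most $te^{-y-z}(1-e^{-\Delta})$.

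For the left side, consider the integers $u$ with $c/2\le\eta u\le c$. There are at least $c/(4\eta)$ of them, all between 1 and $t$, and each has $b(u)\ge e^{-c}>\frac12$. By (4.3),
$$\log\frac{b(u)}{a(u)}\ge
\begin{cases}yu/s\ge c^2/z,&u\le s,\\ z+y-\eta u\ge c,&u>s.\end{cases}$$
Both bounds are at least $c^2/(1+z)$. As $1-e^{-v}\ge v/2$ on $[0,1]$, we get $b(u)-a(u)\ge c^2/(4(1+z))$. The left side of (4.2) is therefore at least $c^3s/(16z(1+z))$.

Combining the two estimates, and using $z(1+z)e^{-z}\le2(1-e^{-z})\le2(1-e^{-\Delta})$, we obtain
$$s/t\le32c^{-3}e^{-y}(1-e^{-\Delta})^2.$$
Since $1-e^{-\Delta}\le2(1-e^{-\Delta/2})$, it follows that
$$\sqrt{t_{j-1}/t_j}\le12c^{-3/2}\bigl(e^{-y_{j-1}/2}-e^{-y_{j+1}/2}\bigr).$$
The right side telescopes, which proves (4.1).

For the converse, put $\varepsilon_j=\sqrt{t_j/t_{j+1}}$ for $j\ge1$ and $\varepsilon_j=0$ for $j\le0$. Define
$$\pi_0=0,\qquad\pi_j=\exp\{-(t_jt_{j+1})^{-1/2}\}\quad(j\ge1),$$
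$$h_1=0,\qquad h_{j+1}=h_j+2\varepsilon_j+\varepsilon_{j-1}+\varepsilon_{j-3}\quad(j\ge1).$$
Then $\pi_j$ increases to 1, and $0<h_j\le\frac12$ for $j\ge2$.

For each parity, let $C$ be the compact set consisting of 1 and the $\pi_i$ with $i$ of that parity. We give the machine of the corresponding runs a prior $F$ on $C$ such that, for every $j\ge2$ of that parity,
$$(1-h_j)\,\pi_{j-2}^{N_j}\,F\{\pi_{j-2}\}=h_j\int_{[\pi_j,1]}p^{N_j}\,dF(p). \tag{4.4}$$
Such a prior exists. Start with unit mass at 1, solve (4.4) for $F\{\pi_{j-2}\}$ successively for $j=J,J-2,\dots$, and normalize. (For $j=2$ the power is $0^0=1$.) Both sides of (4.4) are integrals of functions continuous on $C$, so any weak limit point as $J\to\infty$ satisfies all the equations.

If $F[\pi_j,1]$ were zero for some $j$, then (4.4), applied downward, would give $F=0$. Hence every $\pi_i$ in $C$ has positive mass.

Equation (4.4) says that $G_j(p=\pi_{j-2}\mid p\ge\pi_{j-2})=h_j$. Let $d_1=0$ and $d_j=G_j(p<\pi_{j-2})$ for $j\ge2$. Then
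$$G_j[\pi_j,1]=(1-d_j)(1-h_j)\qquad(j\ge1).$$
We claim that $d_j\le\varepsilon_{j-3}$. This holds for $j\le4$, where $d_j=0$. If it holds for some $j\ge3$, then $G_j[\pi_j,1]>\frac13$, and
$$d_{j+2}\le3(\pi_{j-2}/\pi_j)^{\ell_j}\le3(\pi_{j-1}/\pi_j)^{t_j}=3\exp\{\varepsilon_j-1/\varepsilon_{j-1}\}\le\varepsilon_{j-1}.$$
The last step uses $\varepsilon_j,\varepsilon_{j-1}\le\frac18$. This proves the claim.

Since $\pi_j^{t_j}=e^{-\varepsilon_j}$, we now have
$$\frac1{t_j}\sum_{u=1}^{t_j}m_j(u)\ge1-\varepsilon_{j-3}-h_j-\varepsilon_j.$$
Also $G_{j+1}[0,\pi_{j-1}]\ge h_{j+1}$ and $\sum_{u\ge1}\pi_{j-1}^u\le\varepsilon_{j-1}t_j$, so
$$\frac1{t_j}\sum_{u=1}^{t_j}m_{j+1}(u)\le1-h_{j+1}+\varepsilon_{j-1}.$$
The first bound exceeds the second by $\varepsilon_j$. Each $t_j$ is thus a cumulative lead, and Lemma 2.1(b) applies. ∎

**Corollary 4.2.** *Every infinite-horizon problem with two independent machines and nonincreasing $A$ has an optimal strategy with*
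$$\nu(k)\le\bigl(\tfrac12+o(1)\bigr)\frac{\log k}{\log\log k}.$$
*In some such problem, the only optimal strategy has $\nu(k)\sim\frac12\log k/\log\log k$.*

**Proof.** Take the strategy of Theorem 4.1; we may assume that it has infinitely many runs. Let $S$ be the sum in (4.1). The inequality of the means gives $t_1/t_{J+1}\le(S/J)^{2J}$. So $\log\ell_J\ge(2-o(1))J\log J$, which yields the bound.

For attainment, take $\ell_j=t_j$, where $t_1=1$ and $t_{j+1}=t_j\lceil Bj\log^2(j+1)\rceil^2$. For a large constant $B$, the sum in (4.1) is at most $\frac18$. Moreover $\log(\ell_1+\cdots+\ell_J)\sim2J\log J$. ∎

We turn to the finite horizon, where the priors may be chosen with $n$ in view.

**Theorem 4.3.** *Let $n<\infty$. Every problem with two independent machines and nonincreasing $A$ has an optimal strategy with at most $1+7\log n$ switches. For each $n\ge100$, there is such a problem whose only optimal strategy has more than $\log_{100}n-3$ switches.*

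**Proof.** Take the strategy of Lemma 2.1(a). We may assume that it has $J\ge3$ runs. Let $t_j$ be the least cumulative leads. Fix $j$ with $2\le j<J$, and put
$$\sigma=e^{x_{j-1}},\quad\rho=e^{x_j},\quad q=t_{j-1}/t_j,\quad f(u)=m_{j+1}(u)-\sigma^u,\quad H(t)=\sum_{u=1}^tf(u).$$
By (2.5), $y_j/t_j>q\eta_j$. So for $1\le u\le t_j$, (2.4) gives
$$m_{j+1}(u)\le\sigma^{qu}\rho^{(1-q)u}\le q\sigma^u+(1-q)\rho^u.$$
Since $t_{j+1}$ is a cumulative lead, and $m_{j+2}(u)\ge\rho^u$ by (2.3), it follows that
$$H(t_{j+1})>\sum_{u=1}^{t_{j+1}}(\rho^u-\sigma^u)\ge\frac{H(t_j)}{1-q}. \tag{4.5}$$

By (2.3), $f\ge0$. For $u\ge2$, Taylor's formula at $\sigma$ gives
$$\frac{f(u)}{u(u-1)}=\frac{\sigma^{u-1}f(1)}{u-1}+\int\!\!\int_\sigma^p(p-v)v^{u-2}\,dv\,dG_{j+1}(p).$$
Both terms are nonnegative and nonincreasing in $u$. Because $\sum_{u=1}^tu(u-1)=(t^3-t)/3$, the ratio $H(t)/(t^3-t)$ is nonincreasing for $t\ge2$. Now $t_j\ge2$, so this and (4.5) imply $H(t_j)>0$ and
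$$t_{j+1}^3>\frac{t_j^3-t_j}{1-q}\ge\frac{3t_j^3}{4(1-q)}.$$
If $q\ge\frac34$, then $t_{j+1}>3^{1/3}t_j>\frac43t_j$. If $q<\frac34$, then $t_j>\frac43t_{j-1}$. In either case $t_{j+1}>\frac43t_{j-1}$. Hence $n\ge t_J\ge(4/3)^{(J-2)/2}$, and $J-1\le1+7\log n$.

For the lower bound, put $t_j=100^j$ and let $J$ be the largest integer with $t_1+\cdots+t_J\le n$. Then $J-1>\log_{100}n-3$. Take $\ell_j=t_j$ for $j<J$, and let run $J$ fill the remaining stages.

For $0\le i\le J$, put $\pi_i=\exp(-100^{-i}/10)$. Give the machine of run $j$ mass $4^i\varepsilon$ at each $\pi_i$ with $i$ of the parity of $j$, and place its remaining mass at 1. As $\varepsilon\to0$,
$$m_j(u)=1-\varepsilon R_j(u)+O(\varepsilon^2),\qquad R_j(u)=\sum_{i\equiv j\ (\mathrm{mod}\ 2)}4^i\pi_i^{N_j}(1-\pi_i^u).$$
For $u\le t_j$, bound $1-\pi_i^u$ by 1 when $i\le j-2$, and by $100^{j-i}/10$ when $i\ge j$. This gives
$$R_j(u)\le4^{j-1}\Bigl(\frac4{15}+\frac{0.4}{1-0.0016}\Bigr)<0.67\cdot4^{j-1}.$$
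In $R_{j+1}$, keep only the term $i=j-1$. Since $N_{j+1}\le2\cdot100^{j-1}$ and $\sum_{u\ge1}\pi_{j-1}^u\le t_j/10$,
$$\frac1{t_j}\sum_{u=1}^{t_j}R_{j+1}(u)\ge0.9\,e^{-0.2}\,4^{j-1}>0.72\cdot4^{j-1}.$$
For small $\varepsilon>0$, each of $t_1,\dots,t_J$ is therefore a cumulative lead. Lemma 2.1(b) completes the proof. ∎

## 5. Conclusions

With two independent machines and general discounting, a winner may have to be left infinitely often, even when the discount sequence is nonincreasing. What survives of the rule of Berry and Viscusi is a minimum stay that grows with each switch. Both machines look better after they have been used, so each return takes longer to pay off than the one before. Over an infinite horizon, the total improvement is also limited by the fact that probabilities cannot exceed 1. Theorem 3.1 shows that these two effects account for all restrictions on the run lengths.

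These results concern exact optimality. The discount sequences in our constructions decay rapidly, and we make no claim that late switches contribute much to the payoff. For nonincreasing discounting, we have not determined the constant in Theorem 4.3 or the exact restrictions on initial runs. Sharp bounds for more than two machines also remain open.
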